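\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks,citecolor=purple,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\br}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ECal}{\mathcal{E}}
\newcommand{\FCal}{\mathcal{F}}
\newcommand{\GCal}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\argmin}{\mathop{\rm argmin}}

\title{Tight Sample Complexity of Accelerated Newton Methods with Fresh Unbiased Hessians for Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

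\begin{document}
\maketitle

\begin{abstract}
The inexact Accelerated Newton Proximal Extragradient method of Huang, Jiang and Jiang keeps the oracle complexity $\tilde O(\epsilon^{-2/7})$ with sub-sampled Hessians. At worst-case stepsizes, its rule for the sample size asks for about $\epsilon^{-8/7}$ samples in total. We determine how far this number can be reduced when every sample is fresh, that is, evaluated at a single point. Let the smooth part of a convex objective have an $L$-Lipschitz Hessian, and let a minimizer lie within distance $R$. Suppose that the mean of $b$ unbiased Hessian samples has mean-square error at most $\sigma^2/b$ in operator norm. With $T$ exact gradient calls and $M\ge T$ samples, allocated adaptively among the query points, the dimension-free minimax error is
\[
\frac{LR^3}{T^{7/2}}+\frac{\sqrt{\sigma L}\,R^{5/2}}{T^{5/2}M^{1/4}}+\frac{\sigma R^2}{T^2M^{1/2}}
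\]
up to powers of $\log T$. Hence $\epsilon^{-8/7}$ fresh samples are necessary, up to logarithms, at the optimal number of calls. In contrast, one sample per call gives the rate $T^{-5/2}$, improving on $T^{-2}$. The lower bound holds for all randomized methods and for bounded additive noise. Its dimension is quasi-polynomial for the $\epsilon^{-8/7}$ bound and can be exponential in $T\log T$ in general.
\end{abstract}

\section{Introduction}\label{sec:intro}
Our subject is the composite convex problem
\begin{equation}\label{eq:main}
\min_{x\in\br^d}\ f(x):=g(x)+h(x).
\end{equation}
The function $h$ is known and may be nonsmooth. The function $g$ has an $L$-Lipschitz Hessian, which can only be sampled, while its values and gradients are exact. We write $R$ for a bound on the distance from the starting point to a minimizer.

With exact Hessians, the complexity of \eqref{eq:main} is well understood. The Accelerated Newton Proximal Extragradient method of Monteiro and Svaiter \cite{MS} needs $\tilde O(\epsilon^{-2/7})$ oracle calls. Arjevani et al.\ \cite{ASS} proved that the exponent is optimal, and the logarithmic factor was later removed in \cite{CHJJS,KG}.

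Huang, Jiang and Jiang \cite{HJJ} showed that this complexity survives sub-sampling. Their inexact method, IA-NPE, ties the Hessian error to the reciprocal of the stepsize, with the aim of balancing the cost of the Hessian against the progress made. Stepsizes of the worst-case order $T^{3/2}$ then call for about $T^3$ samples in each of $T$ iterations \cite[Lemmas 6.1 and 6.2]{HJJ}. The total is $T^4\approx\epsilon^{-8/7}$, and the same count appears in the recent stochastic method of Agafonov et al.\ \cite{Ag26b}. This raises two questions. Is the count necessary? How fast does it fall if more iterations are allowed?

Existing lower bounds do not answer either question. For a Hessian error $\delta$, a line of work \cite{GLZ,Ag24,CLLLZ,Ag26a} has led to the optimal rate $LR^3/T^{7/2}+\delta R^2/T^2$. The lower bounds there use a deterministic error, which does not average out. If $M$ samples with noise level $\sigma$ are divided equally among the iterations, this rate becomes
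\begin{equation}\label{eq:old}
LR^3T^{-7/2}+\sigma R^2\,T^{-3/2}M^{-1/2}.
\end{equation}
For one sample per iteration the noise term is $\sigma R^2/T^2$, as in \cite{Ag24}; the earlier noise-adaptive method \cite{AKC} has $T^{-3/2}$. Hessian averaging \cite{NDM} exploits unbiasedness, but for superlinear convergence on strongly convex problems. Lower bounds in which gradients are also sampled appear in \cite{ACDFSS} for nonconvex problems and in \cite{TK} for convex finite sums. Closest to our work is the paper of Zhang, Chen, Liu and Zhang \cite{ZCLZ}. They determine, up to logarithms, the trade-off between gradients and \emph{exact} Hessians for deterministic methods.

We answer both questions for methods that evaluate each sample at one point only. Up to logarithmic factors, the minimax error with $T$ calls and $M\ge T$ samples is
\begin{equation}\label{eq:rate}
\ECal(T,M):=\frac{LR^3}{T^{7/2}}+\frac{\sqrt{\sigma L}\,R^{5/2}}{T^{5/2}M^{1/4}}+\frac{\sigma R^2}{T^2M^{1/2}}.
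\end{equation}
The middle term involves both the noise and the smoothness, and it is the term that forces $\epsilon^{-8/7}$ samples. Table \ref{tab} compares \eqref{eq:rate} with \eqref{eq:old}. The count suggested by IA-NPE is optimal for fresh samples at $T\approx\epsilon^{-2/7}$. For every larger exponent in the range of the table, \eqref{eq:old} loses a power of $1/\epsilon$.

\begin{table}[h]
\centering
\caption{Samples needed for accuracy $\epsilon$ when $L=R=\sigma=1$, ignoring logarithms.}\label{tab}
\begin{tabular}{lccc}
\toprule
Number of calls & $\epsilon^{-2/7}$ & $\epsilon^{-1/3}$ & $\epsilon^{-2/5}$\\
\midrule
A new batch in every iteration, \eqref{eq:old} & $\epsilon^{-8/7}$ & $\epsilon^{-1}$ & $\epsilon^{-4/5}$\\
Necessary and sufficient for fresh samples, \eqref{eq:rate} & $\epsilon^{-8/7}$ & $\epsilon^{-2/3}$ & $\epsilon^{-2/5}$\\
\bottomrule
\end{tabular}
\end{table}

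The lower bound is the main contribution. The usual way to hide a coordinate from a stochastic oracle is to reveal it rarely and with a large weight \cite{ACDFSS}. That noise is much larger than its standard deviation, so it does not fit the bounded component Hessians of \cite{HJJ}. We instead hide a chain of random vectors under Gaussian noise. The samples then always carry some information, and exact gradients can amplify it. An integration by parts under the posterior distribution shows that this information decays geometrically along the chain. The chain is divided into blocks, as in \cite{ZCLZ}, which are switched off by flat regions in the spirit of \cite{WS}. Adding a Gaussian matrix to the objective, so that exact gradients become noisy observations, is an idea of Simchowitz, El Alaoui and Recht \cite{SER}. The matching method adapts the extrapolated objective of \cite{ZCLZ} to inexact Hessians and to a nonsmooth term.

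Two restrictions should be kept in mind. First, our lower bound does not cover methods that evaluate one sample at several points. IA-NPE does this within its bisection search, so the theorem bounds what can be achieved without such reuse; it is not a theorem about IA-NPE as written. Second, our noise assumption holds for uniform sub-sampling only with an extra factor $\sqrt{\log d}$ in $\sigma$. For that setting our two bounds match at the endpoint $\epsilon^{-8/7}$, but not along the whole curve.

Section \ref{sec:pre} fixes the model and Section \ref{sec:overview} states the results. Sections \ref{sec:chain} and \ref{sec:lower} prove the lower bound. Section \ref{sec:upper} analyzes the matching method, and Section \ref{sec:sampling} treats the Hessian estimator and finite sums. Proofs of three technical lemmas are in the appendix.

\section{Preliminaries}\label{sec:pre}
We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^p}=(\E|X|^p)^{1/p}$. For $Q\succ0$, let $\|x\|_Q^2=x^TQx$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

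\begin{assumption}\label{as:obj}
The functions $g,h:\br^d\to\br$ are convex. The function $g$ is twice differentiable, with $\|\nabla^2g(x)-\nabla^2g(y)\|\le L\|x-y\|$. The function $f$ has a minimizer $x^*$ with $\|x^*-x_0\|\le R$, and we write $f^*=f(x^*)$.
\end{assumption}

\begin{assumption}\label{as:noise}
A Hessian sample at $x$ is $\nabla^2g(x)+\Xi$, where $\Xi$ is a newly drawn symmetric random matrix with mean zero, whose law depends only on $x$. For every $b\ge1$, independent copies of $\Xi$ satisfy
\[
\E\Big\|\frac1b\sum_{i=1}^b\Xi_i\Big\|^2\le\frac{\sigma^2}{b}.
\]
\end{assumption}

This holds if $\E\|\Xi\|_F^2\le\sigma^2$. If $\|\Xi\|\le\sigma_0$ almost surely, it holds with $\sigma=C\sigma_0\sqrt{\log 2d}$ by the matrix Hoeffding inequality \cite{Tropp}.

\begin{definition}\label{def:method}
A $(T,M)$-method is a randomized algorithm that knows $h,x_0,L,R,\sigma$, makes at most $T$ calls, and outputs a point $\hat x$. In each call it chooses any $x\in\br^d$ and any integer $b\ge0$. It receives $g(x)$, $\nabla g(x)$ and $b$ independent Hessian samples at $x$. It draws at most $M$ samples in total.
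\end{definition}

A \emph{GOE matrix} is a symmetric $d\times d$ matrix $W$ with density proportional to $\exp(-d\|W\|_F^2/4)$. We use the bound \cite[Theorem II.11]{DS}
\begin{equation}\label{eq:goe}
\Pr(\|W\|\ge2+s)\le2e^{-ds^2/4},\qquad s\ge0.
\end{equation}
In particular, $\E\|W\|^2\le9$ for $d\ge8$. The noise in our lower bound is
\begin{equation}\label{eq:noise}
\Xi=\tfrac{\sigma}{3}\,W\,\mathbf 1\{\|W\|\le3\}.
\end{equation}
It is symmetrically distributed, does not depend on $x$, and satisfies $\|\Xi\|\le\sigma$. It also satisfies Assumption \ref{as:noise} for $d\ge8$. Indeed, $W\mathbf 1\{\|W\|\le3\}$ is the average of the two GOE matrices $W$ and $(2\cdot\mathbf 1\{\|W\|\le3\}-1)W$, and a mean of $b$ independent GOE matrices has the law of $W/\sqrt b$.

\section{Overview of the Results}\label{sec:overview}
Let $L,R,\sigma>0$. The three regimes of \eqref{eq:rate} are distinguished by
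\[
K^*:=\frac{LR\sqrt M}{\sigma T},\qquad\text{because}\qquad
\ECal(T,M)=\frac{LR^3}{T^3}\Big(\frac1{\sqrt T}+\frac1{\sqrt{K^*}}+\frac1{K^*}\Big).
\]
Put $K_0=\min\{T,\lceil K^*\rceil\}$. Roughly, $K_0$ is the number of points at which an optimal method should estimate the Hessian.

\begin{theorem}\label{thm:lower}
For all integers $T\ge2$ and $M\ge1$ there is a dimension $d_0$, with
\[
\log d_0\le C\big(T\log T/K_0+\log M\big),
\]
such that the following holds for $d\ge d_0$. For every $(T,M)$-method there is a function $g$ satisfying Assumption \ref{as:obj} with $h=0$ and $x_0=0$ such that, under the noise \eqref{eq:noise},
\[
\Pr\Big(f(\hat x)-f^*\ge c\,\frac{\ECal(T,M)}{\log^3T}\Big)\ge0.9.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $M\ge T\ge T_0$, where $T_0$ is an absolute constant. In every dimension there is a $(T,M)$-method such that, under Assumptions \ref{as:obj} and \ref{as:noise},
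\[
\Pr\big(f(\hat x)-f^*\le C\,\ECal(T,M)\log^{11}T\big)\ge1-1/T.
\]
\end{theorem}

Solving $\ECal(T,M)\approx\epsilon$ for $M$ gives the sample complexity.

\begin{corollary}\label{cor:samples}
Let $L=R=\sigma=1$ and $a\in[2/7,2/5]$. To reach accuracy $\epsilon$ with probability $2/3$ in $\tilde O(\epsilon^{-a})$ calls, on all instances and in all dimensions, it is necessary and sufficient to draw
\[
\tilde\Theta\big(\epsilon^{-\max\{4-10a,\ 2-4a\}}\big)
\]
samples.
\end{corollary}

\begin{remark}
A $(T,T)$-method can be run with one sample per call in at most $2T$ calls, by repeating query points. So with one sample per call, the optimal dependence on $T$ is $\tilde\Theta(T^{-5/2})$ for fixed $L,R,\sigma$.
\end{remark}

\section{Complexity of Searching for a Hidden Chain}\label{sec:chain}
We first study a statistical problem that involves no optimization. Let $U=[u_0,\dots,u_m]$ have independent $N(0,I_d/d)$ columns. Let $\Lambda$ be a fixed symmetric tridiagonal matrix, indexed by $0,\dots,m$, whose absolute row sums are at most $4$. For $0<\rho\le1/2$ and an independent GOE matrix $W$, put
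\[
S=U\Lambda U^T,\qquad Z=S+\rho W.
\]

\begin{proposition}\label{prop:chain}
Let $1\le k\le m$, $\delta>0$ and $d\ge C4^mm^2\rho^{-2}$. A randomized procedure is given $u_0$. In any adaptive order, it may request
\begin{itemize}
\item at most $k$ products $Zx$, and
\item at most $(\sigma/300\delta)^2$ matrices $\gamma Z+\frac\sigma3W'$, where it chooses $\gamma\in[0,\delta]$ and $W'$ is a new GOE matrix each time.
\end{itemize}
If it outputs a vector $v$ with $\|v\|\le1$, then
\[
\E\ip{v}{u_i}^2\le4^{-i}\big(51\sqrt k/\rho\big)^{2k},\qquad 0\le i\le m.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: one matrix replaces all the samples.} Let $b=\lfloor(\sigma/300\delta)^2\rfloor$. Suppose the procedure is given $Y_l=(3\delta/\sigma)Z+W_l$ for $l\le b$, with independent GOE matrices $W_l$. It can produce its $l$-th sample as
\[
\tfrac\sigma3\Big[(\gamma/\delta)Y_l+\sqrt{1-\gamma^2/\delta^2}\,W''\Big],
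\]
where it draws the GOE matrix $W''$ itself. The matrices $Y_l$ can in turn be generated from $Y=b^{-1/2}\sum_lY_l$, because their deviations from their mean are independent of $(U,W,Y)$. It therefore suffices to give the procedure one matrix $Y=\lambda Z+W'$ with $\lambda=3\delta\sqrt b/\sigma\le1/100$.

Next let $\omega=\sqrt{1+\lambda^2\rho^2}$. Then
\[
\frac Y\omega=\frac\lambda\omega S+\frac{\lambda\rho W+W'}{\omega},\qquad
\omega^2Z-\lambda\rho^2Y=S+\rho\omega\,\frac{W-\lambda\rho W'}{\omega}.
\]
The two fractions containing $W$ are independent GOE matrices. Given $Y$, a product with $Z$ is equivalent to a product with $\omega^2Z-\lambda\rho^2Y$. We have $\lambda/\omega\le\lambda$ and $\rho\le\rho\omega\le1$. After renaming, we may thus assume that
\[
Y=\lambda S+W',\qquad Z=S+\rho W,\qquad\lambda\le1/100,\quad\rho\le1,
\]
with $U,W,W'$ independent. We fix the internal randomness of the procedure. By Gram--Schmidt we may also assume that it queries orthonormal vectors $v_1,\dots,v_k$.

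\emph{Step 2: the posterior distribution.} Let $\FCal_t$ be generated by $u_0,Y,Zv_1,\dots,Zv_t$. Let $P_t$ be the projector onto the span of $v_1,\dots,v_t$, and put
\[
\Pi_t(A)=A-(I-P_t)A(I-P_t).
\]
This is an orthogonal projector on symmetric matrices, and the first $t$ products reveal exactly $\Pi_t(Z)$. The $t$-th product adds the component $(\Pi_t-\Pi_{t-1})(Z)$. Its subspace is determined by the past and is orthogonal to the earlier ones. Given $U$ and the past, the noise in this component is therefore an isotropic Gaussian in that subspace. Multiplying these likelihoods shows that the density of $(u_1,\dots,u_m)$ given $\FCal_t$ is
\[
p\ \propto\ \exp\Big(-\frac d2\|U\|_F^2-\frac d4\|Y-\lambda S\|_F^2-\frac d{4\rho^2}\|\Pi_t(Z-S)\|_F^2\Big).
\]
With $q_i=U\Lambda e_i$, differentiation gives, for $i\ge1$,
\[
d^{-1}\nabla_{u_i}\log p=-u_i+\lambda W'q_i+\rho^{-1}\Pi_t(W)q_i.
\]

Let $v$ be $\FCal_t$-measurable, with $\|v\|\le1$ and $P_tv=0$. Then $v^T\Pi_t(W)=v^TWP_t$. The density $p$ is smooth with Gaussian tails, so integration by parts gives
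\[
\E\big[\ip v{u_i}\ip v{\nabla_{u_i}\log p}\,\big|\,\FCal_t\big]=-\|v\|^2.
\]
Hence
\[
\E\ip v{u_i}^2\le\frac1d+\E\Big[\ip v{u_i}\big(\lambda\ip v{W'q_i}+\rho^{-1}\ip v{WP_tq_i}\big)\Big],
\]
and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:stein}
\|\ip v{u_i}\|_{L^2}\le d^{-1/2}+\lambda\|\ip v{W'q_i}\|_{L^2}+\rho^{-1}\|\ip v{WP_tq_i}\|_{L^2}.
\end{equation}

\emph{Step 3: a closed recursion.} Let $\alpha_t$ be the supremum of $2^i\|\ip v{u_i}\|_{L^2}$ over $0\le i\le m$ and over all $\FCal_t$-measurable $v$ with $\|v\|\le1$. It is finite. Put $\alpha_{-1}=0$. Since $v_1,\dots,v_t$ are $\FCal_{t-1}$-measurable,
\begin{equation}\label{eq:proj}
\big\|\,\|P_tu_i\|\,\big\|_{L^2}\le\sqrt t\,2^{-i}\alpha_{t-1}.
\end{equation}
Define
\[
\zeta=\|U^TU-I\|+(\|W\|-3)_++(\|W'\|-3)_+.
\]
Every entry of $U^TU-I$ has $L^4$ norm at most $C/\sqrt d$. Together with \eqref{eq:goe}, this gives $\|\zeta\|_{L^4}\le Cm/\sqrt d$. As $\|U\|^2\le1+\zeta$, the variable $\zeta\|U\|$ has $L^2$ norm at most $Cm/\sqrt d$.

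For the last term of \eqref{eq:stein}, we use $|\ip v{WP_tq_i}|\le3\|P_tq_i\|+4\zeta\|U\|$. Since $\sum_l|\Lambda_{li}|2^{-l}\le8\cdot2^{-i}$, inequality \eqref{eq:proj} gives
\begin{equation}\label{eq:t1}
\|\ip v{WP_tq_i}\|_{L^2}\le24\sqrt t\,2^{-i}\alpha_{t-1}+Cm/\sqrt d.
\end{equation}
For the middle term, substitute $W'=Y-\lambda S$ to get
\[
\ip v{W'q_i}=\ip{Yv}{q_i}-\lambda\ip v{U\Lambda^2e_i}-\lambda\ip v{U\Lambda(U^TU-I)\Lambda e_i}.
\]
The vector $Yv$ is again $\FCal_t$-measurable, and $\|Y\|\le4+2\zeta$. So $Yv=4v'+v''$, where $v'$ is $\FCal_t$-measurable, $\|v'\|\le1$ and $\|v''\|\le2\zeta$. Also $\sum_l|(\Lambda^2)_{li}|2^{-l}\le64\cdot2^{-i}$. Therefore
\begin{equation}\label{eq:t2}
\|\ip v{W'q_i}\|_{L^2}\le(32+64\lambda)2^{-i}\alpha_t+Cm/\sqrt d.
\end{equation}

For a general $v$, apply \eqref{eq:proj} to the part $P_tv$, and apply \eqref{eq:stein}, \eqref{eq:t1} and \eqref{eq:t2} to the part $(I-P_t)v$. By the condition on $d$, the terms containing $d^{-1/2}$ add up to at most $2^{-m-1}$. Thus, for $i\ge1$,
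\[
2^i\|\ip v{u_i}\|_{L^2}\le\tfrac12\alpha_t+25\rho^{-1}\sqrt t\,\alpha_{t-1}+\tfrac12.
\]
For $i=0$ the left side is at most $1$. It follows that $\alpha_t\le1+50\rho^{-1}\sqrt t\,\alpha_{t-1}$. By induction, $\alpha_t\le(51\sqrt k/\rho)^t$ for all $t\le k$.
\end{proof}

\section{Analysis of the Lower Bound}\label{sec:lower}
In this section $h=0$ and $x_0=0$, so $f=g$.

\subsection{The Hard Function}
Set
\[
K=6K_0,\qquad k=\lceil T/K_0\rceil,\qquad m=\lceil C_1k\log T\rceil,\qquad n=Km.
\]
Note that $6T\le Kk\le12T$. If the absolute constant $C_1$ is large enough, then $n$ exceeds any prescribed absolute constant, and
\begin{equation}\label{eq:sizes}
T\le n\le CT\log T,\qquad4^m\ge n^{32k}.
\end{equation}
Given a curvature scale $\delta>0$, let
\begin{equation}\label{eq:params}
\kappa=n^{-4},\qquad\rho=\frac{\kappa^2}{12},\qquad\mu=\frac{\delta}{200n^2},\qquad t=\frac{R}{9n\sqrt K}.
\end{equation}

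Let $d\ge16^m+M$. Draw $u_0,\dots,u_{n-1}\sim N(0,I_d/d)$ and GOE matrices $W_1,\dots,W_K$, all independent, and put $u_n=0$. Block $j$ is described by
\[
S_j=\sum_{i=(j-1)m+1}^{jm}(u_{i-1}-u_i)(u_{i-1}-u_i)^T,\qquad Z_j=S_j+\rho W_j,\qquad A_j=Z_j+3\rho I,
\]
and we write $s_j(x)=\sqrt{(x^TA_jx)_+}$.

Fix a smooth function $\varphi$ that vanishes on $(-\infty,1]$, has $0\le\varphi''\le1$, and has $\varphi''=1$ on $[2,\infty)$. Let $\phi(s)=\delta t^2\varphi(s/t)$ and $\pi=\varphi'(3)\in[1,2]$. For $J\le K$ define
\begin{equation}\label{eq:hard}
f_J(x)=\sum_{j=1}^J\phi\big(s_j(x)-\kappa\|x\|\big)-\frac{\pi\delta t}{\sqrt m}\ip{u_0}x+\frac\mu2\|x\|^2,\qquad f=f_K.
\end{equation}
The matrices $\rho W_j$ keep an exact gradient from exposing the span of a block. The term $-\kappa\|x\|$ keeps a very long query vector from switching on all the blocks.

Let $\GCal$ be the event that $\|W_j\|\le3$ for all $j$ and $\|U^TU-I\|\le\kappa$, where now $U=[u_0,\dots,u_{n-1}]$. We have $\E\|U^TU-I\|_F^2=n(n+1)/d$. With \eqref{eq:goe} and \eqref{eq:sizes}, this gives $\Pr(\GCal)\ge0.99$.

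\begin{definition}
A point $x$ is $J$-limited if $\sum_{i\ge Jm}\ip{u_i}x^2\le\kappa^2\|x\|^2/8$.
\end{definition}

\begin{lemma}\label{lem:geometry}
On the event $\GCal$, the following statements hold.
\begin{itemize}
\item[(a)] The function $f$ is convex, $\nabla^2f\preceq C\delta I$, and $\nabla^2f$ is $(C\delta n\sqrt K/R)$-Lipschitz.
\item[(b)] The function $f$ has a minimizer of norm at most $R$.
\item[(c)] If $x$ is $J$-limited, then $f=f_J$ in a neighborhood of $x$.
\item[(d)] If $x$ is $J$-limited and $J\le K/2$, then $f(x)-f^*\ge\delta R^2/(250n^2)$.
\end{itemize}
\end{lemma}

\subsection{The Cost of Crossing a Block}
Each block costs a method either $k$ calls or about $\sigma^2/\delta^2$ samples. Samples drawn before a block is switched on say nothing about its hidden vectors, so these costs add up.

\begin{proposition}\label{prop:blocks}
Suppose that $K_0=T$ or $\delta\le\frac{\sigma}{300}\sqrt{K_0/M}$. Run any $(T,M)$-method on the random function $f$ with the noise \eqref{eq:noise}. With probability at least $0.9$, the event $\GCal$ holds and $f(\hat x)-f^*\ge\delta R^2/(250n^2)$.
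\end{proposition}

\begin{proof}
Replace the noise by the untruncated matrix $\frac\sigma3W$. This changes the run with probability at most $2Me^{-d/4}\le0.01$. Regard the output as one further call with no samples.

We define an auxiliary run, which uses the same noise matrices and internal randomness as the real run. It is divided into phases, and calls in phase $j$ are answered with $f_j$ in place of $f$. A phase ends with its $k$-th call, or with the call that raises its number of samples above $(\sigma/300\delta)^2$, whichever comes first.

If $K_0=T$, at most $K_0$ phases end before the output. Otherwise their number is at most $T/k+M(300\delta/\sigma)^2\le2K_0$. In both cases the output belongs to a phase $j\le2K_0+1\le K/2$.

Fix $j\le K/2$ and $l\le k$. Let $v=x/\|x\|$, where $x$ is the $l$-th query of phase $j$. Let $v=0$ if this query is zero or does not occur. We claim that a procedure of Proposition \ref{prop:chain} can generate $v$, with the correct joint law, for the matrix $Z_j$ and the chain $u_{(j-1)m},\dots,u_{jm}$.

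The procedure is given $u_{(j-1)m}$. It draws the earlier vectors and $W_1,\dots,W_{j-1}$ itself, so it knows $f_{j-1}$ and can run the earlier phases. Put $w=s_j-\kappa\|\cdot\|$. Where $w(x)>0$,
\[
\nabla^2(\phi\circ w)(x)=\frac{\phi'(w)}{s_j}A_j+\phi''(w)\nabla w\nabla w^T-\phi'(w)\Big(\frac{A_jxx^TA_j}{s_j^3}+\kappa\nabla^2\|x\|\Big).
\]
Elsewhere $\phi\circ w$ vanishes near $x$. So the single product $Z_jx$ determines $f_j(x)$ and $\nabla f_j(x)$. It also determines $\gamma=\phi'(w)/s_j\in[0,\delta]$, read as $0$ when $w\le0$, and the matrix $\nabla^2f_j(x)-\gamma Z_j$. A Hessian sample can thus be produced from one matrix $\gamma Z_j+\frac\sigma3W'$.

The last call of the phase need not be answered in order to determine $v$. The earlier calls use fewer than $k$ products and at most $(\sigma/300\delta)^2$ samples. This proves the claim.

By \eqref{eq:sizes}, the dimension is large enough for Proposition \ref{prop:chain}, and $51\sqrt k/\rho\le n^{10}$. The vectors $u_i$ with $i>jm$ are independent of $v$. Hence
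\[
\E\sum_{i\ge jm}\ip{u_i}v^2\le4^{-m}n^{20k}+n/d\le2n^{-12}.
\]
By Markov's inequality, the query fails to be $j$-limited with probability at most $16n^{-4}$. There are at most $n$ pairs $(j,l)$. So with probability at least $0.99$, every query of every phase $j$ is $j$-limited.

If $\GCal$ holds as well, Lemma \ref{lem:geometry}(c) shows by induction on the calls that the two runs coincide. Lemma \ref{lem:geometry}(d) then applies to the output.
\end{proof}

\subsection{The Regime of Large Noise}
When $K^*<1$, a single quadratic block is enough.

\begin{proposition}\label{prop:quad}
Let $n=2\lceil C_1T\log T\rceil$, $d\ge16^n+M$ and $\delta=\sigma/(300\sqrt M)$. For every $(T,M)$-method there is a convex quadratic $f$, with $\nabla^2f\preceq C\delta I$ and $\|x^*\|\le R$, on which $f(\hat x)-f^*\ge\delta R^2/(250n^2)$ with probability at least $0.9$ under the noise \eqref{eq:noise}.
\end{proposition}

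\begin{proof}
Define $\kappa,\rho,\mu$, the vectors $u_i$, the matrices $Z_1,A_1$ and the event $\GCal$ as above, with one block of $n$ links. Let $z=R/(4n^{3/2})$ and
\[
f(x)=\frac\delta2x^TA_1x-\delta z\ip{u_0}x+\frac\mu2\|x\|^2.
\]
On $\GCal$ we have $S_1\preceq A_1\preceq S_1+6\rho I\preceq5I$.

Let $\bar x$ be the point of least norm with $\ip{u_i}{\bar x}=z(n-i)$ for all $i$. Then $\|\bar x\|^2\le2z^2n^3$. Since $6\rho\delta\le\mu$, we get $f(\bar x)\le-(\frac12-\frac1{100})n\delta z^2$.

Now suppose that $\ip{u_i}x\le\kappa\|x\|$. Expand $u_0$ as $u_i$ plus the first $i$ links, and use $y^2/2-zy\ge-z^2/2$ on each link. This gives
\[
f(x)\ge-\frac{i\delta z^2}2-\delta z\kappa\|x\|+\frac\mu2\|x\|^2\ge-\frac{i\delta z^2}2-\frac{n\delta z^2}{100}+\frac\mu4\|x\|^2.
\]
For $i=n$ this applies to every $x$, and it yields $\|x^*\|^2\le16n^3z^2=R^2$. For $i=n/2$ it yields $f(x)-f^*\ge0.23\,n\delta z^2\ge\delta R^2/(250n^2)$.

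With untruncated noise, the entire run is a procedure of Proposition \ref{prop:chain} with $m=n$ and $k=T$. Here $\Lambda$ has a zero last row and column, which accounts for $u_n=0$. For large $C_1$ we have $4^{n/2}\ge n^{32T}$. Hence
\[
\Pr\big(\ip{u_{n/2}}{\hat x}>\kappa\|\hat x\|\big)\le\kappa^{-2}4^{-n/2}n^{20T}\le n^{-4}.
\]
The truncation of the noise and the complement of $\GCal$ each cost at most $0.01$ in probability. Averaging over the instances in $\GCal$ gives a fixed instance as claimed.
\end{proof}

\subsection{Total Lower Bound}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
If $K^*<1$, the last term of \eqref{eq:rate} is the largest, and Proposition \ref{prop:quad} gives the result.

Let $K^*\ge1$, and take $\delta=cLR/(n\sqrt{K_0})$. For small $c$, Lemma \ref{lem:geometry} shows that Assumption \ref{as:obj} holds on $\GCal$. If $K_0<T$, then $K_0\ge K^*$, so
\[
\sigma\sqrt{\frac{K_0}M}\ge\frac{\sigma K^*}{\sqrt{MK_0}}=\frac{LR}{T\sqrt{K_0}}\ge300\,\delta.
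\]
Thus Proposition \ref{prop:blocks} applies in either case. By averaging, there is a fixed instance in $\GCal$ on which, with probability at least $0.9$, the error is at least
\[
\frac{cLR^3}{n^3\sqrt{K_0}}\ge\frac{c\,\ECal(T,M)}{\log^3T}.
\]
The bound on $d_0$ follows from the choices $16^m+M$ and $16^n+M$ in the two constructions.
\end{proof}

\section{Complexity Analysis of the Matching Method}\label{sec:upper}
In this section we assume that the Hessian estimates are accurate in the following sense. They are constructed from samples in Section \ref{sec:sampling}.

\begin{definition}
A symmetric matrix $H$ is a $\delta$-estimate at $x$ if $\nabla^2g(x)\preceq H\preceq\nabla^2g(x)+\delta I$.
\end{definition}

\subsection{Descent with One Estimate}
Let $F=g+\psi$, where $\psi$ is a known proper closed convex function, and let $x_F$ minimize $F$, with value $F^*$. Suppose we have a point $x$ and numbers $\Delta,r>0$ such that
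\begin{equation}\label{eq:input}
F(x)-F^*\le\Delta,\qquad\|x-x_F\|\le r.
\end{equation}
Given a $\delta$-estimate $H$ at $x$, put
\begin{gather*}
\theta=(\Delta/L)^{1/3},\qquad Q=2000(H+L\theta I),\\
\nu^2=500\Big(2+\frac{\delta r^2}\Delta+\frac{4r^2}{\theta^2}\Big),\qquad J=\lceil\log_{16}\nu\rceil.
\end{gather*}
With $\beta_j=2-2^{-j}$, we minimize
\[
\Psi(w)=\sum_{j=0}^J64^{-j}\big(F(x+\beta_jw)-F^*\big).
\]
Write $\Psi=\Psi_g+\Psi_\psi$, where $\Psi_g(w)=\sum_j64^{-j}g(x+\beta_jw)$. The unknown constant $F^*$ does not affect the iterates below.

The use of such an extrapolated objective is due to Zhang et al., and the next two lemmas adapt \cite[Lemmas 4.5 and 4.6]{ZCLZ}. We prove them in the appendix because we need them for an inexact Hessian and a nonsmooth $\psi$.

\begin{lemma}\label{lem:target}
The point $w^*=(x_F-x)/2$ satisfies $\|w^*\|_Q\le\nu\sqrt\Delta$ and $\Psi(w^*)\le\frac{32}{63}\Delta$.
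\end{lemma}

\begin{lemma}\label{lem:local}
If $\|w\|_Q\le\nu\sqrt\Delta$ and $\Psi(w)\le2\Delta$, then $\nabla^2\Psi_g(w+u)\preceq Q$ whenever $\|u\|_Q\le\sqrt\Delta$.
\end{lemma}

The subroutine $\mathrm{Descent}(\psi,x,\Delta,r)$ obtains $H$ and sets $\tau=1/(2\nu)$ and $w_0=z_0=0$. It then makes $\lceil20\nu\rceil$ accelerated gradient steps of the type in \cite{AT}:
\begin{align*}
v_i&=(1-\tau)w_i+\tau z_i,\\
z_{i+1}&=\argmin_{\|z\|_Q\le\nu\sqrt\Delta}\ \ip{\nabla\Psi_g(v_i)}z+\Psi_\psi(z)+\frac\tau2\|z-z_i\|_Q^2,\\
w_{i+1}&=(1-\tau)w_i+\tau z_{i+1}.
\end{align*}
It returns the point $x+w_i$ with the smallest value of $F$.

\begin{proposition}\label{prop:descent}
Under \eqref{eq:input}, $\mathrm{Descent}$ returns a point $x^+$ with $F(x^+)-F^*\le\frac34\Delta$. It uses one $\delta$-estimate and $O(\nu\log\nu)$ calls.
\end{proposition}

\begin{proof}
Let $V_i=\Psi(w_i)+\frac{\tau^2}2\|z_i-w^*\|_Q^2\ge0$. By Lemma \ref{lem:target}, $V_0\le(\frac{64}{63}+\frac18)\Delta<2\Delta$.

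Suppose that $V_i\le2\Delta$. The points $v_i$ and $w_{i+1}$ lie within $Q$-distance $2\tau\nu\sqrt\Delta=\sqrt\Delta$ of $w_i$. So Lemma \ref{lem:local} applies on the segment between them. Let $\ell$ be the linearization of $\Psi_g$ at $v_i$. Convexity and the optimality of $z_{i+1}$ give
\begin{align*}
\Psi(w_{i+1})&\le(1-\tau)\Psi(w_i)+\tau\Big(\ell(z_{i+1})+\Psi_\psi(z_{i+1})+\frac\tau2\|z_{i+1}-z_i\|_Q^2\Big)\\
&\le(1-\tau)\Psi(w_i)+\tau\Psi(w^*)+\frac{\tau^2}2\big(\|z_i-w^*\|_Q^2-\|z_{i+1}-w^*\|_Q^2\big).
\end{align*}
As long as $\Psi(w_i)>\frac34\Delta$, this implies $V_{i+1}\le V_i-\tau\Delta/5$. Hence $\Psi(w_i)\le\frac34\Delta$ for some $i\le\lceil20\nu\rceil$. The term $j=0$ of $\Psi$ shows that $F(x+w_i)-F^*\le\Psi(w_i)$. Each step takes at most $J+2$ calls.
\end{proof}

\subsection{Convergence of the Main Loop}
Algorithm \ref{alg} is an accelerated proximal point method \cite{Guler}. As in \cite{KG}, its stepsize is fixed in advance, and the cost of the subproblems is bounded on average.

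\begin{algorithm}[!ht]
\caption{Accelerated Proximal Method with Reused Estimates}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} an integer $K\ge1$ and $\epsilon,\delta>0$.
\STATE Set $\mu=\epsilon K^2/(8R^2)$, $\Delta_*=\mu R^2/(200K^4)$, $\bar r=RK^{-3/2}$ and $y_0=x_0$.
\FOR{$k=0,\dots,K-1$}
\STATE Set $\tau_k=2/(k+2)$, $\tilde x_k=(1-\tau_k)y_k+\tau_kx_k$ and $s=\bar r/2$.
\REPEAT
\STATE Set $s\leftarrow2s$ and $\Delta=\delta s^2+Ls^3$.
\STATE Let $\psi=h+\frac\mu2\|\cdot-\tilde x_k\|^2$ on the ball of radius $s$ about $\tilde x_k$, and $\psi=+\infty$ outside it.
\STATE Obtain a $\delta$-estimate $H$ at $\tilde x_k$.
\STATE Set $y=\argmin_u\ \ip{\nabla g(\tilde x_k)}u+\frac12(u-\tilde x_k)^TH(u-\tilde x_k)+\psi(u)$.
\WHILE{$\Delta>\Delta_*$}
\STATE Set $y\leftarrow\mathrm{Descent}\big(\psi,y,\Delta,\min\{2s,\sqrt{2\Delta/\mu}\}\big)$ and $\Delta\leftarrow\frac34\Delta$.
\ENDWHILE
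\UNTIL{$\|y-\tilde x_k\|\le s/2$}
\STATE Set $y_{k+1}=y$ and $x_{k+1}=x_k+(y_{k+1}-\tilde x_k)/\tau_k$.
\ENDFOR
\STATE \textbf{Output:} $y_K$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:det}
Let $N\ge2$, $1\le K\le N$ and
\[
\epsilon=\frac{LR^3}{N^3\sqrt K}+\frac{\delta R^2}{N^2}.
\]
If all the matrices it obtains are $\delta$-estimates, Algorithm \ref{alg} returns $y_K$ with $f(y_K)-f^*\le\epsilon$. It uses $O(K\log^2N)$ estimates and $O(N\log^3N)$ calls.
\end{theorem}

\begin{proof}
\emph{The inner loops.} Let $p_k$ minimize $F_k=f+\frac\mu2\|\cdot-\tilde x_k\|^2$, and let $p_{k,s}$ minimize it over the current ball. On that ball, the quadratic Taylor model with matrix $H$, minus $g$, lies between $-Ls^3/6$ and $\delta s^2/2+Ls^3/6$. So the initial $\Delta$ bounds the gap of $y$.

The diameter of the ball and strong convexity give the distance bound in \eqref{eq:input}. By Proposition \ref{prop:descent}, the while loop ends with a gap of at most $\Delta_*$. In particular $\|y-p_{k,s}\|\le\sqrt{2\Delta_*/\mu}\le\bar r/10$.

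If the radius $s$ is accepted, then $p_{k,s}$ is interior, so $p_{k,s}=p_k$. If it is rejected, then $\|p_k-\tilde x_k\|\ge\|p_{k,s}-\tilde x_k\|>0.4s$. Hence the repeat loop terminates. With $r_k=\|y_{k+1}-\tilde x_k\|$, its final radius satisfies
\begin{equation}\label{eq:radius}
s_k\le5r_k+\bar r.
\end{equation}

\emph{The outer loop.} Let $\eta=1/(2K)$. For every $u$,
\[
\|u-p_k\|^2\ge(1-\eta)\|u-y_{k+1}\|^2-\eta^{-1}\|y_{k+1}-p_k\|^2.
\]
The strong convexity of $F_k$ therefore gives
\[
f(y_{k+1})+\frac\mu2r_k^2+(1-\eta)\frac\mu2\|u-y_{k+1}\|^2\le f(u)+\frac\mu2\|u-\tilde x_k\|^2+3K\Delta_*.
\]
Take $u=(1-\tau_k)y_k+\tau_kx^*$. Then $u-\tilde x_k=\tau_k(x^*-x_k)$ and $u-y_{k+1}=\tau_k(x^*-x_{k+1})$. Define
\[
E_0=\frac\mu2\|x_0-x^*\|^2,\qquad E_{k+1}=\frac{f(y_{k+1})-f^*}{\tau_k^2}+\frac\mu2\|x_{k+1}-x^*\|^2.
\]
We have $\tau_0=1$, $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$ and $1/\tau_k\le K$. Dividing by $\tau_k^2$ yields
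\[
(1-\eta)E_{k+1}+\frac{\mu r_k^2}{2\tau_k^2}\le E_k+3K^3\Delta_*.
\]
Multiply by $(1-\eta)^k$ and sum over $k$. Since $(1-\eta)^K\ge1/2$, we obtain
\[
\frac12E_K+\frac\mu4\sum_k\frac{r_k^2}{\tau_k^2}\le\mu R^2.
\]
Thus $f(y_K)-f^*\le8\mu R^2/K^2=\epsilon$, and
\begin{equation}\label{eq:steps}
\sum_{k<K}(k+2)^2r_k^2\le16R^2.
\end{equation}

\emph{The cost.} By \eqref{eq:radius} and \eqref{eq:steps}, $s_k\le11R$. So each iteration tries $O(\log N)$ radii. By the choice of $\epsilon$, the ratio $(\delta s^2+Ls^3)/\Delta_*$ is polynomial in $N$. So each radius needs $O(\log N)$ estimates and calls to $\mathrm{Descent}$.

Each such call has $r^2/\Delta\le2/\mu$ and $r^3/\Delta\le4s_k/\mu$. Hence
\[
\nu\le C\big(1+(Ls_k/\mu)^{1/3}+\sqrt{\delta/\mu}\big)=:\nu_k.
\]
H\"older's inequality and \eqref{eq:steps} give
\[
\sum_kr_k^{1/3}\le\Big(\sum_k(k+2)^2r_k^2\Big)^{1/6}\Big(\sum_k(k+2)^{-2/5}\Big)^{5/6}\le CR^{1/3}\sqrt K.
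\]
Also $K\bar r^{1/3}=R^{1/3}\sqrt K$. Therefore
\[
\sum_k\nu_k\le C\Big(K+K^{-1/6}(LR^3/\epsilon)^{1/3}+\sqrt{\delta R^2/\epsilon}\Big)\le CN,
\]
and Proposition \ref{prop:descent} gives the stated number of calls.
\end{proof}

\begin{remark}
Only oracle calls and samples are counted here. The subproblem for $z_{i+1}$ needs no access to $g$, but it contains $J+1$ rescaled copies of $\psi$. It is thus more involved than the Newton subproblem of \cite{HJJ}, and we make no claim about running time.
\end{remark}

\section{Approximating the Hessian by Sampling}\label{sec:sampling}
\subsection{From Samples to Estimates}
We combine the median device of Nemirovski and Yudin \cite{NY} with the diagonal shift used in \cite[Lemma 6.2]{HJJ}.

\begin{lemma}\label{lem:estimate}
Under Assumption \ref{as:noise}, $qb$ samples at $x$ yield a $(12\sigma/\sqrt b)$-estimate with probability at least $1-e^{-q/8}$.
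\end{lemma}

\begin{proof}
Form $q$ batch means of size $b$. By Markov's inequality, each is within $2\sigma/\sqrt b$ of $\nabla^2g(x)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, with probability at least $1-e^{-q/8}$. On that event, some batch mean is within $4\sigma/\sqrt b$ of more than half of the means. Any such mean has error at most $6\sigma/\sqrt b$. Add $(6\sigma/\sqrt b)I$ to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
For a large absolute constant $C_2$, set
\begin{gather*}
N=\Big\lfloor\frac T{C_2\log^3T}\Big\rfloor,\qquad K=\min\{N,\lceil K^*\rceil\},\\
b=\Big\lfloor\frac M{C_2K\log^3T}\Big\rfloor,\qquad q=\lceil16\log T\rceil.
\end{gather*}
For $T\ge T_0$ we have $N\ge2$, and $M\ge T$ gives $b\ge1$. Run Algorithm \ref{alg} with $\delta=12\sigma/\sqrt b$ and with $\epsilon$ as in Theorem \ref{thm:det}. Use the estimates of Lemma \ref{lem:estimate}. Stop if a step is undefined or a budget would be exceeded.

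By Theorem \ref{thm:det}, a run with valid estimates stays within both budgets. At most $T$ estimates are attempted, so all of them are valid with probability at least $1-Te^{-q/8}\ge1-1/T$. The error is then at most
\[
C\frac{LR^3\log^9T}{T^3\sqrt K}+C\frac{\sigma R^2\sqrt K\log^{15/2}T}{T^2\sqrt M}.
\]
The claim follows from $K^{-1/2}\le N^{-1/2}+(K^*)^{-1/2}$ and $\sqrt K\le1+\sqrt{K^*}$.
\end{proof}

\subsection{Sub-Sampling a Finite Sum}
The hard instances can be placed in the finite-sum class of \cite[Assumption 6.1]{HJJ}. That class requires the average to be convex, and the components to have Lipschitz gradients and Hessians.

\begin{corollary}\label{cor:finite}
Let $M\ge T\ge2$. Theorem \ref{thm:lower} holds, with probability $0.89$ in place of $0.9$, when $g$ is an average of finitely many components and each sample is the Hessian of a component drawn uniformly with replacement. The components have $L$-Lipschitz Hessians and $C(\sigma+LRT^{-3/2})$-Lipschitz gradients.
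\end{corollary}

\begin{proof}
Draw $100M^2$ independent copies $\Xi_j$ of \eqref{eq:noise}, and take the components $g(x)\pm\frac12x^T\Xi_jx$. Their average is $g$. Some index $j$ is drawn twice with probability at most $1/200$. Otherwise the noise matrices that the method sees are independent with law \eqref{eq:noise}. Apply Theorem \ref{thm:lower}, and then fix the matrices $\Xi_j$ by averaging.

In the proof of Theorem \ref{thm:lower}, $\nabla^2g\preceq C\delta I$, where $\delta\le\sigma$ or $\delta\le LRT^{-3/2}$. This bounds the Hessians of the components.
\end{proof}

\begin{remark}
Let $L=R=\sigma=1$, and let $T$ be $\epsilon^{-2/7}$ times a fixed power of $\log(1/\epsilon)$. Take $M$ to be $\epsilon^{-8/7}$ divided by a sufficiently large power of $\log(1/\epsilon)$. Then the lower bound exceeds $\epsilon$, while $T/K_0$ and $\log d_0$ are polylogarithmic. The factor $\log d$ in the sample size of \cite[Lemma 6.1]{HJJ} is therefore harmless here, and the exponent $8/7$ is optimal for fresh uniform sub-sampling. When $T/K_0$ is a power of $T$, we do not know whether Theorem \ref{thm:lower} holds in polynomial dimension.
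\end{remark}

\appendix
\section{Proof of Technical Lemmas}
\subsection*{Proof of Lemma \ref{lem:geometry}}
On $\GCal$ we have
\begin{equation}\label{eq:A}
S_j\preceq A_j\preceq S_j+\tfrac{\kappa^2}2I,\qquad\sum_jA_j\preceq\big(4(1+\kappa)+K\kappa^2/2\big)I\preceq5I.
\end{equation}

(a) Fix a block $j$, and write $s=s_j(x)$, $r=\|x\|$ and $w=s-\kappa r$. The term $\phi(w)$ vanishes near every point with $w<t$. At the other points $t\le s\le3r$, so the term is smooth.

Fix a unit vector $e$, and let $a_j=(e^TA_je)^{1/2}\le3$. Primes on $s$, $r$ and $w$ denote derivatives along $e$. We have $|s'|\le a_j$, $s''=(a_j^2-s'^2)/s$ and $s'''=-3s's''/s$. The same formulas hold for $r$, with $1$ in place of $a_j$. Hence
\[
|w'|\le a_j+\kappa,\qquad-\frac{3\kappa}s\le w''\le\frac{a_j^2}s,\qquad|w'''|\le\frac{9a_j^2+27\kappa}{s^2}.
\]
Moreover $0\le\phi'(w)\le\delta s$, $0\le\phi''\le\delta$ and $|\phi'''|\le C\delta/t$. The chain rule gives
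\[
-3\delta\kappa\le(\phi\circ w)''\le C\delta(a_j^2+\kappa),\qquad|(\phi\circ w)'''|\le\frac{C\delta}t(a_j^2+\kappa).
\]
Now sum over $j$, using $\sum_ja_j^2\le5$ and $K\kappa\le1$. Since $3K\delta\kappa\le\mu$ for $n\ge600$, the function $f$ is convex. Also $\nabla^2f\preceq C\delta I$ and $|D^3f(x)[e,e,e]|\le C\delta/t$. A symmetric trilinear form on Euclidean space attains its norm on the diagonal. So $\nabla^2f$ is $(C\delta/t)$-Lipschitz.

(c) Let $j>J$, and let $x$ be $J$-limited. By \eqref{eq:A},
\[
s_j(x)^2\le4\sum_{i\ge Jm}\ip{u_i}x^2+\tfrac{\kappa^2}2\|x\|^2\le\kappa^2\|x\|^2.
\]
So the $j$-th term of \eqref{eq:hard} vanishes near $x$.

(b) and (d). Let $e_0=3\pi-\varphi(3)$. Since $\varphi(3)\le2\pi$, we have $e_0\ge\pi\ge1$. The tangent of $\phi$ at $3t$ gives
\begin{equation}\label{eq:tangent}
\phi(s)\ge\delta t(\pi s-e_0t),\qquad\text{with equality at }s=3t.
\end{equation}

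Let $\bar x$ be the point of least norm with $\ip{u_i}{\bar x}=3t(n-i)/\sqrt m$ for all $i$. Then $\|\bar x\|^2\le18t^2Kn^2$ and $\bar x^TS_j\bar x=9t^2$. By \eqref{eq:A}, $s_j(\bar x)-\kappa\|\bar x\|\le3t$. As $\phi$ is nondecreasing,
\begin{equation}\label{eq:test}
f(\bar x)\le-\big(e_0-\tfrac1{20}\big)K\delta t^2.
\end{equation}

Now let $x$ be $J$-limited. Telescoping and the Cauchy--Schwarz inequality give
\[
\ip{u_0}x\le\sqrt m\sum_{j\le J}s_j(x)+\kappa\|x\|.
\]
Use \eqref{eq:tangent} for $j\le J$, and use $\phi\ge0$ for $j>J$. This yields
\begin{equation}\label{eq:below}
f(x)\ge-Je_0\delta t^2-4K\kappa\delta t\|x\|+\frac\mu2\|x\|^2\ge-Je_0\delta t^2-\frac{K\delta t^2}{20}+\frac\mu4\|x\|^2.
\end{equation}
The last step uses $(4K\kappa\delta t)^2/\mu\le K\delta t^2/20$.

Every point is $K$-limited, because $u_n=0$. So \eqref{eq:below} with $J=K$ shows that $f$ is coercive. Together with \eqref{eq:test}, it gives $\frac\mu4\|x^*\|^2\le K\delta t^2/10$. Thus $\|x^*\|^2\le80Kn^2t^2\le R^2$.

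For $J\le K/2$, the same two inequalities give
\[
f(x)-f^*\ge0.4\,K\delta t^2\ge\frac{\delta R^2}{250n^2}.\tag*{\qed}
\]

\subsection*{Proof of Lemma \ref{lem:target}}
Define
\[
D(y)=g(y)-g(x_F)-\ip{\nabla g(x_F)}{y-x_F}.
\]
This function has the same Hessian as $g$. Since $-\nabla g(x_F)\in\partial\psi(x_F)$,
\begin{equation}\label{eq:D}
0\le D(y)\le F(y)-F^*.
\end{equation}

Write $x_F-x=r_0e$ with $\|e\|=1$; the case $r_0=0$ is trivial. Let $\chi(s)=D(x+se)$. This function is nonincreasing on $[0,r_0]$. For $s$ in that interval,
\[
\Delta\ge\chi(0)-\chi(s)+s\chi'(s)=\int_0^s\xi\chi''(\xi)\,d\xi\ge\frac{s^2}2\chi''(0)-\frac{Ls^3}3.
\]
Taking $s=\min\{r_0,\theta\}$ gives $r_0^2\chi''(0)\le2\Delta+3L\theta r^2$. Since $\Delta=L\theta^3$,
\[
\|w^*\|_Q^2\le500\big(2\Delta+\delta r^2+4L\theta r^2\big)=\nu^2\Delta.
\]

Finally, $\beta_j/2\in[1/2,1]$, so convexity gives $F(x+\beta_jw^*)-F^*\le\Delta/2$. The weights $64^{-j}$ add up to at most $64/63$. \qed

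\subsection*{Proof of Lemma \ref{lem:local}}
We first compare two Hessians. Let $y=\eta x+(1-\eta)y'$ with $0<\eta\le1$, and suppose that $D(x)\le E$ and $D(y')\le E$. Convexity gives
\[
D(y\pm\eta u)\le\eta D(x\pm u)+(1-\eta)D(y').
\]
At every point $z$, the Lipschitz continuity of the Hessian gives
\[
|D(z+u)+D(z-u)-2D(z)-u^T\nabla^2g(z)u|\le L\|u\|^3/3.
\]
Add the two convexity inequalities, apply this bound at $y$ and at $x$, and use $D(y)\ge0$. We obtain
\[
\eta^2u^T\nabla^2g(y)u\le\eta\,u^T\nabla^2g(x)u+2E+\tfrac23L\|u\|^3.
\]
Taking $\|u\|^3=E/L$ yields
\begin{equation}\label{eq:compare}
\nabla^2g(y)\preceq\eta^{-1}\nabla^2g(x)+3\eta^{-2}L^{2/3}E^{1/3}I.
\end{equation}

Let $B=H+L\theta I=Q/2000$ and $D_j(v)=64^{-j}D(x+\beta_jv)$. By \eqref{eq:D}, $D_j(w)\le\Psi(w)\le2\Delta$. We show by downward induction on $j$ that
\begin{equation}\label{eq:induct}
\nabla^2D_j(w+u)\preceq1400\cdot4^{-j}B\qquad\text{whenever }\|u\|_Q\le\sqrt\Delta.
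\end{equation}

For $j=J$, note that $\|w+u\|\le2\nu\sqrt{\Delta/(2000L\theta)}\le\nu\theta$. Since $16^J\ge\nu$,
\[
\nabla^2D_J(w+u)\preceq4\cdot64^{-J}\big(\nabla^2g(x)+2\nu L\theta I\big)\preceq8\cdot4^{-J}B.
\]

Suppose that \eqref{eq:induct} holds for $j+1$. As $D_{j+1}\ge0$,
\[
D_{j+1}(w+u)\le D_{j+1}(w+u)+D_{j+1}(w-u)\le2D_{j+1}(w)+1400\|u\|_B^2\le5\Delta.
\]
Apply \eqref{eq:compare} to $y=x+\beta_j(w+u)$ and $y'=x+\beta_{j+1}(w+u)$. Here $\eta=1-\beta_j/\beta_{j+1}\ge2^{-j-2}$ and $E=5\cdot64^{j+1}\Delta$. This gives
\[
\nabla^2D_j(w+u)\preceq4\cdot64^{-j}\big(2^{j+2}\nabla^2g(x)+330\cdot16^jL\theta I\big)\preceq1400\cdot4^{-j}B,
\]
which completes the induction.

Summing \eqref{eq:induct} over $j$ gives $\nabla^2\Psi_g(w+u)\preceq\frac43\cdot1400\,B\preceq Q$. \qed

\end{document}
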